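# Learning Acyclic Horn Programs from Entailment without Forward Chaining

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reddy and Tadepalli showed that acyclic Horn programs of constant arity are exactly learnable from equivalence, entailment and derivation-order queries, provided that the target class has a polynomial-time subsumption procedure and certain closure properties. We give a shorter proof, with a learner that never runs its own hypothesis. It needs neither the subsumption procedure nor the closure properties, and for non-generative programs it needs no order queries either. When unit clauses are present, the earlier proof relies on an unstated locality property. We prove the theorem for all programs with this property, and show that the theorem is false without it.

## 1 Introduction

A basic question in inductive logic programming is which first-order Horn programs can be identified efficiently by questioning a teacher. In learning from entailment (Frazier & Pitt, 1993), the learner asks whether the target implies a given clause, and whether a proposed program is equivalent to the target.

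Arimura (1997) gave a learner for acyclic programs in which the terms of each body occur in the head. Reddy and Tadepalli (1998) treated the class $AH_k$, in which the terms of each head occur in the body, unless the body is empty. We know of no other proof of their theorem. Khardon (1999) and Arias and Khardon (2002) dispensed with acyclicity, but their bounds are exponential in the number of variables per clause. Selman and Fern (2011) studied additional kinds of queries. Ten Cate, Dalmau and Kolaitis (2013) learned programs in which no head predicate occurs in a body.

Reddy and Tadepalli's algorithm, PLearn, chains forward from a counterexample with its hypothesis, and then uses order queries to find a lowest missing atom, the "prime consequent." Much of their proof shows that this atom stays prime as clauses are generalized and trimmed. Their conditions on the target class serve to make the forward chaining efficient.

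We avoid both tasks by closing each counterexample under the *target* and storing the whole closed set, head included. Closedness plainly survives generalization and trimming. We also try every atom of the set as a head, so a lowest missing atom only has to exist and never has to be found.

The other ingredients are known. Maintaining a list of examples that are merged and trimmed goes back to Angluin, Frazier and Pitt (1992), and our bound on its length is Reddy and Tadepalli's argument. Deleting all atoms that contain a term, and carrying an example's target consequences through generalization, appear in Khardon (1999) and Arias and Khardon (2002). Ten Cate et al. (2022) use membership queries to avoid evaluating conjunctive queries. Our progress argument adapts the induction showing that an acyclic program has only one supported model (Apt & Bezem, 1991), and our measure of generality is from Reynolds (1970).

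Section 2 fixes the terminology. Section 3 presents the algorithm and proves the theorem. Section 4 explains why unit clauses need a restriction.

## 2 Preliminaries

A *clause* $a\to b$ has a finite set of atoms $a$ as its body and an atom $b$ as its head. It is a *unit clause* if $a$ is empty. It is *non-generative* if every term in $b$ occurs in $a$, possibly as a subterm. A *program* is a finite set of clauses. The *size* of an expression is its number of symbol occurrences.

For clauses $C=(a\to b)$ and $D=(p\to q)$, we write $C\theta\subseteq D$ if $a\theta\subseteq p$ and $b\theta=q$. If there is such a substitution $\theta$, then $C$ *subsumes* $D$. Subsumption is transitive. Two clauses are *variants* if they differ only by a renaming of variables.

**Definition 1.** A **derivation** of $p\to q$ from a program $\Sigma$ is a finite sequence of atoms ending in $q$. Each atom in it either belongs to $p$ or is the head of an instance of a clause of $\Sigma$ whose body atoms all occur earlier.

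We use the standard fact that $\Sigma\models p\to q$ iff such a derivation exists (Lloyd, 1987; treat the variables of $p\to q$ as constants).

**Definition 2.** Let $\succ$ be the least transitive relation such that $b\succ l$ whenever $a\to b$ is an instance of a clause of $\Sigma$ and $l\in a$. We then say that $l$ is **below** $b$. The program $\Sigma$ is **acyclic** if there is no infinite chain $l_1\succ l_2\succ\cdots$. The class $AH_k$ consists of the acyclic programs with predicates of arity at most $k$ in which each clause is non-generative or a unit clause.

Substitutions preserve $\succ$. If $\Sigma$ is acyclic, no atom is below itself, and every nonempty set of atoms has a minimal element.

Let $P$ be the set of predicate symbols of the target. All clauses below are over $P$. Let $G$ be a finite set of ground terms supplied to the learner, which may be empty. For an expression or set of atoms $E$, let $T(E)$ be the set of terms and subterms occurring in $E$ or in $G$. Let $L(E)$ be the set of atoms whose arguments lie in $T(E)$.

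**Definition 3 (after McAllester, 1993).** A program is **local** if every clause $p\to q$ that it entails has a derivation contained in $L(p\to q)$.

Non-generative clauses introduce no new terms into a derivation. Hence *every program in $AH_k$ without unit clauses is local*, and it stays local if ground unit clauses with arguments in $G$ are added. A function-free program with arbitrary unit clauses is local if $G$ is nonempty and contains its constants: in a derivation, replace each argument outside $T(p\to q)$ by one fixed member of $G$.

**Definition 4 (Plotkin, 1970).** The **least general generalization** of two terms or atoms with the same outer symbol is
$$lgg(f(u_1,\dots,u_j),f(v_1,\dots,v_j))=f(lgg(u_1,v_1),\dots,lgg(u_j,v_j)).$$
For any other pair of terms, it is a new variable reserved for that pair. For sets of atoms, $lgg(M_1,M_2)$ consists of all $lgg(l_1,l_2)$ where $l_1\in M_1$ and $l_2\in M_2$ have the same predicate. For two clauses whose heads have the same predicate, the $lgg$ is taken on bodies and on heads. Otherwise it is undefined.

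Let $\pi_1$ and $\pi_2$ map the variable reserved for $(u_1,u_2)$ to $u_1$ and $u_2$, respectively. Induction on terms gives three facts:

- $lgg(u_1,u_2)\pi_i=u_i$ for $i=1,2$.
- $lgg(u_1,u_2)$ is no larger than $u_1$.
- Each subterm of $lgg(u_1,u_2)$ is the $lgg$ of a subterm of $u_1$ and a subterm of $u_2$.

We also use Plotkin's theorem that a clause subsumes both $D_1$ and $D_2$ iff $lgg(D_1,D_2)$ is defined and the clause subsumes it.

## 3 Learning Horn Programs

Throughout this section, $k$ is a constant and the target $\Sigma$ is a local acyclic program of arity at most $k$.

### 3.1 The Learning Model

We work in the exact learning model of Angluin (1988). The learner knows $P$ and $G$. An *entailment query* asks whether $\Sigma\models p\to q$. An *equivalence query* proposes a program $H$. The answer is *yes* if $H$ is equivalent to $\Sigma$, and otherwise a *counterexample*, which is a clause entailed by exactly one of them. Reddy and Tadepalli also allow *order queries*, which ask whether $l_1\succ l_2$.

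Let $\Sigma$ have $n$ clauses, $s$ predicate symbols and size $N$. Let $m\ge1$ bound the total size of $G$ and the size of each counterexample received so far. Put $t=(N+1)m$. The learner must find a program equivalent to $\Sigma$ in time polynomial in $N$ and $m$.

### 3.2 The Learning Algorithm

**Definition 5.** A finite set of atoms $M$ is **closed** if $b\in M$ for every instance $a\to b$ of a target clause with $a\subseteq M$ and $b\in L(M)$. A **record** is a clause $M\to r$ where $M$ is closed and $r\in M$. A record is **supported** if some target clause subsumes it.

A record is a tautology, so it serves only as stored data. The algorithm RLearn in Figure 1 keeps a list $S$ of supported records and extracts one hypothesis clause from each. It tests whether $M\to r$ is supported by asking whether $\Sigma\models (M-\{r\})\to r$ (Lemma 6). For a term $u$, we write $M_u$ for the set of atoms of $M$ in which $u$ does not occur.

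```
RLearn
(1)  S := empty list
(2)  while the equivalence query on H = {Extract(e) : e in S}
           returns a counterexample p → q do
(3)      K := {l ∈ L(p → q) : Σ ⊨ p → l}
(4)      for each r ∈ K such that e = (K → r) is supported do
(5)          if lgg(f, e) is defined and supported for some f in S
(6)              then replace one such f by Trim(lgg(f, e))
(7)              else append Trim(e) to S
(8)  return H

Trim(M → r)
(9)  while M_u → r is supported for some u ∈ T(M) − T(r) do M := M_u
(10) return M → r

Extract(M → r)
(11) B := M − {r}
(12) for each l ∈ B do: if Σ ⊨ (B − {l}) → r then B := B − {l}
(13) return B → r
```

**Fig. 1.** The RLearn algorithm.

### 3.3 An Example

Reddy and Tadepalli illustrate the difficulty of learning without order queries by the target
$$\Sigma=\{\,l_1(x),l_2(x)\to l_3(x);\quad l_1(x),l_3(x)\to l_4(x)\,\}.$$
Let $G$ be empty, and write $K(u)$ for $\{l_1(u),l_2(u),l_3(u),l_4(u)\}$. The counterexample $l_1(c),l_2(c)\to l_4(c)$ yields the records $K(c)\to l_3(c)$ and $K(c)\to l_4(c)$. The counterexample $l_1(d),l_2(d)\to l_3(d)$ generalizes them to $K(x)\to l_3(x)$ and $K(x)\to l_4(x)$.

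From the first record, Extract obtains the first target clause. From the second it may obtain $l_1(x),l_2(x)\to l_4(x)$, which no target clause subsumes. This does no harm, because the record still contains $l_3(x)$. The counterexample $l_1(d),l_3(d)\to l_4(d)$ now turns that record into $l_1(y),l_3(y),l_4(y)\to l_4(y)$, and Extract returns the second target clause.

### 3.4 Learnability of $AH_k$

Lemmas 6 and 7 justify the test for support. Lemma 8 shows that every counterexample changes $S$. Lemmas 9 and 10 bound the length of $S$ and the number of changes at each position.

**Lemma 6.** *A record $M\to r$ is supported iff $\Sigma\models(M-\{r\})\to r$.*

*Proof.* Suppose $a\to r$ is an instance of a target clause with $a\subseteq M$. Acyclicity gives $r\notin a$, so the entailment holds.

Conversely, if the entailment holds, locality gives a derivation contained in $L(M)$. Since $M$ is closed, induction shows that all its atoms lie in $M$. Its last step therefore applies an instance $a\to r$ of a target clause with $a\subseteq M$. □

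**Lemma 7.** *Every clause that RLearn tests for support is a record.*

*Proof.* We use induction along the run. Below, $a\to b$ is an instance of a target clause.

*Line 4.* If $a\subseteq K$ and $b\in L(K)\subseteq L(p\to q)$, then $\Sigma\models p\to b$, so $b\in K$.

*Line 5.* Let $M\to r$ be the $lgg$ of records $M_1\to r_1$ and $M_2\to r_2$. Then $r=lgg(r_1,r_2)\in M$. Suppose $a\subseteq M$ and $b\in L(M)$. Every term in $T(M)$ has the form $lgg(u_1,u_2)$ with $u_i\in T(M_i)$. This includes the terms from $G$, since $lgg(g,g)=g$ for ground $g$. Hence $b\pi_i\in L(M_i)$ and $b=lgg(b\pi_1,b\pi_2)$. Since $a\pi_i\subseteq M_i$ and $M_i$ is closed, $b\pi_i\in M_i$ for $i=1,2$. Thus $b\in M$.

*Line 9.* The term $u$ occurs in neither $r$ nor $G$. So $r\in M_u$, and $u$ occurs in no atom of $L(M_u)$. If $a\subseteq M_u$ and $b\in L(M_u)$, then $b\in M$ because $M$ is closed, and therefore $b\in M_u$. □

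Thus every entry of $S$ is a supported record returned by Trim. Since Trim only deletes body atoms, the entry written in line 6 subsumes both $f$ and $e$, and the entry written in line 7 subsumes $e$.

For a supported record $M\to r$, the clause $B\to r$ returned by Extract satisfies
$$B\subseteq M,\qquad \Sigma\models B\to r,\qquad r\succ l\ \text{ for all } l\in B. \tag{$*$}$$
Indeed, by Lemma 6 and line 12, $B$ is a minimal subset of $M-\{r\}$ with $\Sigma\models B\to r$. A derivation of $B\to r$ remains a derivation if we keep only $r$ and the atoms below it. By minimality, all of $B$ is below $r$.

**Lemma 8.** *For each counterexample, RLearn appends an entry to $S$ or replaces an entry by a record that is not a variant of it.*

*Proof.* By $(*)$, $\Sigma\models H$. So the counterexample $p\to q$ is entailed by $\Sigma$ and not by $H$. The set $\{l\in K: H\not\models p\to l\}$ therefore contains $q$. Let $r$ be a $\succ$-minimal element of this set. Then $p\subseteq K-\{r\}$, so $K\to r$ is supported by Lemma 6. After lines 5–7 process this record, some entry of $S$ subsumes it.

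It suffices to show that no entry subsumed it when $H$ was proposed. Suppose that an entry $M\to r'$ had $M\theta\subseteq K$ and $r'\theta=r$, and let $B\to r'$ be its clause in $H$. By $(*)$, the atoms of $B\theta$ lie in $K$ and are below $r$. By the choice of $r$, $H$ derives all of them from $p$. Applying $B\theta\to r$ gives $H\models p\to r$, a contradiction. □

**Lemma 9.** *The list $S$ never has more than $n$ entries.*

*Proof.* Every entry is subsumed by a target clause, so it suffices to show that no target clause ever subsumes two entries. Line 6 preserves this property, because a clause that subsumes the new entry also subsumes the one it replaces. Line 7 preserves it as well. A target clause subsuming both Trim$(e)$ and an older entry $f$ would subsume $lgg(f,e)$, and the test in line 5 would have succeeded. □

**Lemma 10.** *Every entry $M\to r$ of $S$ has $|T(M)|\le t$ and $|M|\le st^k$. At each position of $S$, the entry is replaced by a non-variant fewer than $st^{k+1}$ times.*

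*Proof.* Every term in a record has size at most $m$, since this holds in line 3 and is preserved by $lgg$ and Trim.

Let $e_1,\dots,e_j$ be the successive entries at one position, where $e_i=(M_i\to r_i)$. Choose substitutions $\sigma_i$ with $e_{i+1}\sigma_i\subseteq e_i$. Choose an instance $E_j\subseteq e_j$ of a target clause $C$, and define $E_i=E_{i+1}\sigma_i$ for $i<j$. We write these instances as lists of atoms, keeping any repetitions. Then $E_i\subseteq e_i$, and $E_i$ is obtained from $C$ by substituting terms of $e_i$. So $E_i$ has size at most $Nm$.

We have $T(M_i)=T(E_i)$. Otherwise, for a term $u\in T(M_i)-T(E_i)$, the clause $C$ would subsume $(M_i)_u\to r_i$, and Trim would not have stopped. Hence $|T(M_i)|\le Nm+m=t$ and $|M_i|\le st^k$.

Let $v_i$ be the number of distinct variables in $E_i$, and put $w_i=\mathrm{size}(E_i)-v_i$. Then $1\le w_i\le t$. Let $x$ range over the variables of $E_{i+1}$, which are exactly those of $e_{i+1}$. Substituting $x\sigma_i$ for $x$ adds at least $\mathrm{size}(x\sigma_i)-1$ symbols, so
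$$w_i-w_{i+1}\ \ge\ \sum_x \mathrm{size}(x\sigma_i)-v_i\ \ge\ 0.$$
The second inequality holds because each variable of $E_i$ occurs in some $x\sigma_i$. It is strict unless the terms $x\sigma_i$ are distinct variables.

So if $w_{i+1}=w_i$, then $\sigma_i$ merely renames the variables of $e_{i+1}$. In that case either $|M_{i+1}|<|M_i|$ or the two entries are variants. The pair $(w_i,|M_i|)$ thus never increases lexicographically, and it decreases at each replacement by a non-variant. It has at most $t\cdot st^k$ possible values. □

**Theorem 11.** *RLearn exactly learns every local acyclic program of arity at most $k$ in polynomial time from equivalence and entailment queries. Its hypotheses are acyclic and have at most $n$ clauses.*

*Proof.* By Lemmas 8–10, RLearn receives at most $nst^{k+1}$ counterexamples. It therefore halts with a program equivalent to $\Sigma$.

The set $K$ and the body of each entry have at most $t$ terms and $st^k$ atoms. For an $lgg$ in line 5 these bounds are at most squared. Each atom has size at most $km+1$, and each iteration of Trim removes a term. Hence each counterexample is processed in polynomial time.

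By $(*)$, the relation $\succ$ of $H$ is contained in that of $\Sigma$, so $H$ is acyclic. Lemma 9 bounds its number of clauses. □

Reddy and Tadepalli also require the output to lie in $AH_k$. The next statement supplies this, and so gives the learnability asserted in their Theorems 21, 24 and 26. It assumes nothing about subsumption, closure or determinacy.

**Corollary 12.** *The local programs in $AH_k$ are exactly learnable in polynomial time from equivalence, entailment and order queries, with all hypotheses in $AH_k$. For targets without unit clauses, locality is automatic and order queries are unnecessary.*

*Proof.* If $\Sigma$ has no unit clauses, derivations introduce no new terms. Every clause that $\Sigma$ entails is then non-generative, so the hypotheses of Theorem 11 lie in $AH_k$.

For the general case, observe that the analysis used only property $(*)$ of the clauses returned by Extract. Redefine Extract$(M\to r)$ to return the unit clause $\to r$ if $\Sigma$ entails it, and $B\to r$ with $B=\{l\in M:r\succ l\}$ otherwise. In the second case, the record is supported by an instance $a\to r$ of a non-unit target clause, and $a\subseteq B$. So $B\to r$ is entailed and non-generative. In both cases $(*)$ holds and the clause has a form allowed in $AH_k$. □

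## 4 Discussion and Conclusions

Reddy and Tadepalli allow arbitrary unit clauses in $AH_k$ and do not state locality, but their proof depends on it. Their procedure PrimeCons, given an entailed clause $p\to q$ with $q\notin p$, considers only $q$ and atoms built from the terms of $p$. Their Lemmas 12 and 13 assert that it returns a new atom that follows from $p$ in one step. Adding that atom to $p$ and repeating would give a derivation contained in $L(p\to q)$, with $G$ empty. Thus Corollary 12 covers every target for which those lemmas hold.

The restriction cannot be removed by choosing another algorithm. The following targets are ground, and hence determinate, so they belong to the class of Reddy and Tadepalli's Theorem 26. A unit clause lets them do their work on a constant that the learner never sees.

**Proposition 13.** *Let $h\ge1$, let $G$ be empty, and let the language be function-free with at least $2^h$ constants. For every learner with equivalence, entailment and order queries, there is a ground target in $AH_1$ of size $O(h)$ on which it can be forced to take at least $2^h$ steps, using counterexamples of size at most $h+1$.*

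*Proof.* Take nullary predicates $Q,X_1,Y_1,\dots,X_h,Y_h$ and unary predicates $R_0,\dots,R_h$. For a constant $c$, let $\Sigma_c$ consist of
$$\to R_0(c),\qquad R_{i-1}(c),X_i\to R_i(c),\qquad R_{i-1}(c),Y_i\to R_i(c),\qquad R_h(c)\to Q,$$
where $1\le i\le h$. Let $Z$ be the family of the $2^h$ sets formed by choosing one of $X_i,Y_i$ for each $i$, and let $\Sigma_0=\{z\to Q:z\in Z\}$. On clauses and atoms that do not mention $c$, the programs $\Sigma_c$ and $\Sigma_0$ have the same entailments and the same order.

The teacher answers entailment and order queries according to $\Sigma_0$. Given a hypothesis $H$ with fewer than $2^h$ clauses, it chooses $z\in Z$ that is not the body of any clause of $H$. If $H$ contains a clause $z'\to l$ with $z'\subseteq z$ and $l\notin z$, the teacher returns that clause. It is not entailed by $\Sigma_0$, because $z'\ne z$. Otherwise $H$ derives nothing new from $z$, and the teacher returns $z\to Q$. Both counterexamples have size at most $h+1$.

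In fewer than $2^h$ steps, the learner writes fewer than $2^h$ symbols and so omits some constant $c$. All the answers are then correct for $\Sigma_c$. The same construction distinguishes $\Sigma_c$ from any program the learner could output in that time. □

Reddy and Tadepalli identified the need for the derivation order as a limitation of their method. Theorem 11 shows that the order need only exist, and the learner does not have to know it. The theorem also covers Arimura's programs, whose body terms occur in the head. These are local, because a derivation of $p\to q$ can be restricted to $q$ and the atoms below it, all of which lie in $L(q)$. One algorithm therefore learns both families from equivalence and entailment queries alone.
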